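# EXACT MINIMAX OPTIMALITY OF LOW-RANK ESTIMATORS FOR INVERSE PROBLEMS WITH MODEL ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that rank reduction can be lossless once an inverse problem contains a model error. We observe $y=f(\beta)+e+\varepsilon$, where $\beta$ has a known law, $\varepsilon$ is centered noise, and $e$ may depend on $\beta$ in any way subject to $E(ee^t)\preceq\delta^2Q$ with $\delta>0$. Let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of the covariance of $Q^{-1/2}f(\beta)$, and let the noise covariance be proportional to $Q$. The main theorem holds for every prior, forward map and continuous loss satisfying moment conditions. It states that the data can be replaced by $r$ linear functionals, where $s_1\cdots s_r\ge\delta^r$, with *no increase of the minimax risk over all estimators*. Apart from the case of equality, this *geometric-mean law* is sharp at every positive noise level. Without noise it improves to $s_r\ge\delta$. A weaker law holds for other positive definite noise covariances. For linear models with squared error and $\varepsilon=0$, we also find a minimax estimator built around a linear *pseudo-unbiased* one. For a white Gaussian parameter, the *minimum-variance pseudo-unbiased low-rank estimator* itself is minimax under an explicit gap condition on the singular values.

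## 1. INTRODUCTION

The least squares estimator amplifies every disturbance along the small singular values of an ill-conditioned model matrix. Two remedies are classical: one may *shrink* the unstable components, as ridge regression and the Wiener filter do, or *discard* them, as Marquardt's rank-reduction estimator [1] does. Yamada and Elbadraoui [2] asked in which statistical sense the second remedy is optimal. They characterized it through the *minimum-variance pseudo-unbiased low-rank estimator* (MV-PURE). This estimator was extended to unitarily invariant norms and linear constraints in [3], and a stochastic version was proposed in [4] for imperfectly known models.

In these characterizations, linearity, low rank and pseudo-unbiasedness are imposed on the competitors. When they are dropped, rank reduction typically ceases to be optimal. Accordingly, the theory of dimension reduction for Bayesian inverse problems [5, 6] is mainly a theory of *approximation*. This leaves three questions: (i) *Is there a natural problem whose unrestricted solution always has low rank?* (ii) *How large is that rank?* (iii) *Does pseudo-unbiasedness appear without being imposed?*

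The 1st goal of this paper is to answer (i) and (ii). We add to the noise an error of bounded second moment whose dependence on the parameter is unknown. Theorem 1 shows that a linear compression of the data then preserves the minimax risk *exactly*. Its rank is bounded in terms of second moments alone, whatever the prior, the forward map and the loss may be (within the assumptions of Section 2-B). When the noise and the error have the same covariance shape, the bound compares the error level with the *geometric mean* of the leading singular values. Theorem 2 shows that this bound is sharp.

The 2nd goal is to answer (iii) for linear models with squared error. When the model error is the only disturbance, Theorem 3 finds a linear pseudo-unbiased estimator inside a minimax estimator, for every square-integrable prior. Theorem 4 gives conditions under which the MV-PURE is minimax among all estimators.

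Minimax estimation under such uncertainty has a long history. Robust Wiener filters for unknown signal-noise correlation were derived in [7]; see also the survey [8]. Minimax *linear* estimators are known for uncertain model matrices [9] and for unknown cross-correlations [10], and affine estimators are minimax over Wasserstein balls around normal laws [11]. Ignorance of the dependence between several sources is also known to favor discarding some of them [12, 13]. To our knowledge, no exact rank bound has been available for general priors, models and losses.

## 2. PRELIMINARIES

We first recall the MV-PURE, and then describe the model and two known facts.

### A. Pseudo-unbiased low-rank estimation

Let $\mathcal L\in\mathbb R^{m\times n}$ have rank $k$, let $Q\succ0$, and take a singular value decomposition

$$Q^{-1/2}\mathcal L=\sum_{i=1}^k\sigma_iu_iv_i^t,\qquad\sigma_1\ge\cdots\ge\sigma_k>0.\tag{1}$$

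We complete $v_1,\dots,v_k$ to an orthonormal basis of $\mathbb R^n$. The matrix $\Phi_{gm}:=(Q^{-1/2}\mathcal L)^\dagger Q^{-1/2}$ is the Gauss-Markov estimator when $k=n$.

For $r\le k$, an estimator $\Phi$ is *pseudo-unbiased* [2] if it minimizes $\|\Phi\mathcal L-I\|_F$ among matrices of rank at most $r$. This happens exactly when $P:=\Phi\mathcal L$ is an orthogonal projection of rank $r$. For given $P$, the variance $\operatorname{tr}(\Phi Q\Phi^t)$ is minimized by $P\Phi_{gm}$, for which it equals $\sum_{i\le k}\|Pv_i\|^2/\sigma_i^2$. Hence an MV-PURE is

$$\Phi_r^*=\sum_{i=1}^r\sigma_i^{-1}v_iu_i^tQ^{-1/2}.\tag{2}$$

For $Q=I$ this is Marquardt's estimator.

### B. Estimation under model errors

Let $\beta\in\mathbb R^n$ have a known law $\mu$, and let $f:\mathbb R^n\to\mathbb R^m$ be measurable with $E\|f(\beta)\|^2<\infty$. We observe

$$y=f(\beta)+e+\varepsilon.\tag{3}$$

The *model error* $e$ is any random vector, jointly distributed with $\beta$, such that

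$$E(ee^t)\preceq\delta^2Q,\qquad\delta>0.\tag{4}$$

For the *noise* $\varepsilon$ we fix a matrix $R$, with $R\succ0$ or $R=0$, and one of two assumptions:

- **(G)** $\varepsilon\sim N(0,R)$ is independent of $(\beta,e)$.
- **(M)** $E(\varepsilon\mid\beta,e)=0$ and $E(\varepsilon\varepsilon^t)\preceq R$, the law being otherwise unknown.

All results hold under either assumption unless stated otherwise.

Estimates lie in a nonempty closed set $\mathcal A\subset\mathbb R^p$. The loss $\ell(a,\beta)\ge0$ is measurable in $\beta$ and continuous in $a$, and $E\sup_{a\in\mathcal C}\ell(a,\beta)<\infty$ for every compact $\mathcal C\subset\mathcal A$. This covers, for example, squared error for any square-integrable target, and classification. An *estimator* $g$ is any measurable, possibly randomized, rule.

Let $\Pi$ be the set of joint laws of $(\beta,e,\varepsilon)$ with $\beta\sim\mu$ and $E\|e\|^2<\infty$ that satisfy the chosen noise assumption. Let $\Pi_0\subset\Pi$ consist of those that also satisfy (4). Both sets are convex.

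**Problem 1** *(Minimax estimation)*

$$\text{Minimize}\quad J(g):=\sup_{\pi\in\Pi_0}E_\pi\,\ell(g(y),\beta)\quad\text{over all estimators }g.\tag{5}$$

We write $J^*$ for the infimum, and put

$$\Sigma:=\operatorname{Cov}\big(Q^{-1/2}f(\beta)\big).\tag{6}$$

The square roots of the eigenvalues of $\Sigma$ are denoted by $s_1\ge\cdots\ge s_m$. We let $\chi$ be the condition number of $Q^{-1/2}RQ^{-1/2}$, with $\chi:=1$ if $R=0$.

**Remark 1** Condition (4) admits every error $e=\tilde f(\beta)-f(\beta)$ caused by a true forward map $\tilde f$ that is close enough to $f$ in mean square. Second moments of such errors are also the input of the approximation error approach [14]. If $f(\beta)=\mathcal L\beta$, $E\beta=0$ and $E(\beta\beta^t)=\tau^2I$, then $s_i=\tau\sigma_i$ for $i\le k$, and (4) admits $e=\Delta\beta$ whenever $\|Q^{-1/2}\Delta\|_2\le\delta/\tau$. □

### C. Two known facts

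**Fact 1** *(Minimax theorem [15])* Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_Y\max_XF=\max_X\inf_YF$.

The next fact is used only in Theorem 3. We write $S[v]:=v^tSv$.

**Fact 2** *(Kramkov and Sîrbu [16, Theorem 2.5 and Examples 2.1, 2.2, 2.4])* Let $S$ be a nonsingular symmetric operator on a Euclidean space, with positive and negative spectral subspaces $\mathcal E_+$ and $\mathcal E_-$. Let $b$ be a square-integrable random vector in that space. Then there is a Lipschitz map $h_0:\mathcal E_+\to\mathcal E_-$ such that

$$\min E\,S[b-\bar b]=E\inf_{v\in\mathcal E_+}S[b-v-h_0(v)].$$

The minimum is over all joint laws of $(b,\bar b)$ with the given law of $b$ and with $E(b\mid\bar b)=\bar b$.

## 3. MINIMAX LOW-RANK ESTIMATION

We say that an estimator has *rank at most $r$* if it depends on $y$ only through $Ty$ for some $T\in\mathbb R^{r\times m}$. For linear estimators this is the usual notion. Let $J^*(T)$ be the infimum of $J$ over the estimators based on $Ty$.

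**Problem 2** *(Lossless rank reduction)* Find $T$, with few rows, such that $J^*(T)=J^*$.

In the lemmas and in the proofs of Theorems 1–3, we replace $y$ by $\delta^{-1}Q^{-1/2}(y-Ef(\beta))$. Thus we assume there that $Q=I$, $\delta=1$, and that $x:=f(\beta)$ has mean zero and covariance $\Sigma$. We also put $\tilde x:=x+e$.

### A. The rank of the minimax problem

For $\pi\in\Pi$, let $B_T(\pi)$ be the infimum of $E_\pi\ell$ over the estimators based on $Ty$, and let $B:=B_I$. These functions are bounded and concave, and $B_T\ge B$.

**Lemma 1** *(Least favorable law)* For every $T$,

$$J^*(T)=\max_{\pi\in\Pi_0}B_T(\pi).\tag{7}$$

*Proof.* The set $\Pi_0$ is tight by the moment bounds. It is also weakly closed. Indeed, second moments are lower semicontinuous and (G) is preserved by weak limits. Under (M), the identities $E(\varepsilon\,\varphi(\beta,e))=0$ for bounded continuous $\varphi$ are preserved because $\varepsilon$ is uniformly integrable. Hence $\Pi_0$ is compact.

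Let $\mathcal G$ be the convex set of rules that choose one of finitely many actions $a_j$ with probabilities $p_j(Ty)$, where the $p_j$ are continuous. The risk $\sum_jE_\pi\big(p_j(Ty)\ell(a_j,\beta)\big)$ is affine in the rule and in $\pi$. To see that it is continuous in $\pi$, replace $f$ by a continuous map that agrees with it outside a set of small $\mu$-measure (Lusin's theorem). Also replace each $\ell(a_j,\cdot)$ by a bounded continuous function close to it in $L^1(\mu)$. The resulting risk is weakly continuous, and the change is small uniformly in $\pi$ because the law of $\beta$ is fixed.

For fixed $\pi$, the infimum of the risk over $\mathcal G$ is $B_T(\pi)$. To see this, take any estimator. Replace its values outside a large ball by a fixed action, round the other values to a fine finite net, and approximate the resulting probabilities in measure by continuous ones. By dominated convergence, each step increases the risk arbitrarily little.

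Fact 1 now gives $J^*(T)\le\max_{\Pi_0}B_T$. The reverse inequality is immediate. □

From now on we fix $\pi^*\in\Pi_0$ with $B(\pi^*)=J^*$.

**Lemma 2** *(Matrix multiplier)* There is $\Lambda\succeq0$ such that

$$B(\pi)\le J^*+E_\pi\Lambda[e]-\operatorname{tr}\Lambda\qquad\forall\pi\in\Pi,\tag{8}$$

$$\Lambda\,E_{\pi^*}(ee^t)=\Lambda.\tag{9}$$

*Proof.* The function $V(X):=\sup\{B(\pi):\pi\in\Pi,\ E_\pi(ee^t)\preceq X\}$ is finite, concave and nondecreasing on $X\succeq0$, and $V(I)=J^*$. Let $\Lambda$ be a supergradient at the interior point $I$. Monotonicity gives $\Lambda\succeq0$, and the supergradient inequality at $X=E_\pi(ee^t)$ gives (8). For $\pi=\pi^*$ we get $\operatorname{tr}\big(\Lambda(I-E_{\pi^*}(ee^t))\big)\le0$. Both factors are positive semidefinite, so their product vanishes. □

The next lemma says that the model error can imitate a linear degradation of the data, in the sense of Blackwell [17].

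**Lemma 3** *(Linear degradation)* Let $\pi\in\Pi$, and let $A\in\mathbb R^{m\times m}$ satisfy $ARA^t\preceq R$. Then

$$B_A(\pi)\le J^*+E_\pi\Lambda[A\tilde x-x]-\operatorname{tr}\Lambda.\tag{10}$$

*Proof.* Take an independent $\xi\sim N(0,R-ARA^t)$, and set $e':=A\tilde x-x$ and $\varepsilon':=A\varepsilon+\xi$. Since $e'$ is a function of $(\beta,e)$, the law $\pi'$ of $(\beta,e',\varepsilon')$ belongs to $\Pi$ under either noise assumption. Its observation is $Ay+\xi$. Any estimator based on this observation is a randomized estimator based on $Ay$, so $B_A(\pi)\le B(\pi')$. Now apply (8) to $\pi'$. □

**Theorem 1** *(Geometric-mean law)* Under the assumptions of Section 2-B, there are $r\in\{0,\dots,m\}$ and $U\in\mathbb R^{m\times r}$ with $U^tU=I_r$ such that

$$J^*\big(U^tQ^{-1/2}\big)=J^*$$

and the following statements hold. (Empty products equal one.)

(a) The rank satisfies

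$$\prod_{i=1}^r\Big(\frac{s_i}{\delta}+1-\frac1\chi\Big)\ge1.\tag{11}$$

In particular, $r\le\chi^2\operatorname{tr}(\Sigma)/\delta^2$.

(b) If $R=\eta^2Q$ with $\eta\ge0$, then $\operatorname{ran}U\subset\operatorname{ran}\Sigma$ and

$$\det\big(\delta^2U^t\Sigma^\dagger U\big)\le1,\qquad s_1s_2\cdots s_r\ge\delta^r.\tag{12}$$

(c) If $R=0$, then $\delta^2UU^t\preceq\Sigma$, and hence $r\le\#\{i:s_i\ge\delta\}$.

(d) Suppose that (G) holds with $R\succ0$, that $\mathcal A=\mathbb R^p$, and that $\ell(a,\beta)=\|a-\theta(\beta)\|^2$. Then Problem 1 has a solution, unique up to Lebesgue null sets, and it is a function of $U^tQ^{-1/2}y$.

*Proof.* Write $\Lambda=U\Lambda_0U^t$, where $U^tU=I_r$ and $\Lambda_0\succ0$.

*Step 1: the compression is lossless.* Put $A:=RU(U^tRU)^{-1}U^t$ if $R\succ0$, and $A:=UU^t$ if $R=0$. (If $r=0$, then $A=0$.) We have $ARA^t\preceq R$ and $U^tA=U^t$, so $\Lambda[A\tilde x-x]=\Lambda[e]$. Moreover, $Ay$ is a function of $U^ty$. For every $\pi\in\Pi_0$, (10) therefore yields

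$$B_{U^t}(\pi)\le B_A(\pi)\le J^*+E_\pi\Lambda[e]-\operatorname{tr}\Lambda\le J^*.$$

By Lemma 1, $J^*(U^t)=J^*$.

*Step 2: the least favorable error is strongly correlated with the signal.* In Steps 2 and 3, expectations are taken under $\pi^*$, and we may assume $r\ge1$. Since $B_A(\pi^*)\ge J^*$, (9) and (10) give

$$E\Lambda[A\tilde x-x]\ge E\Lambda[\tilde x-x]\qquad\text{whenever }ARA^t\preceq R.\tag{13}$$

Let $R\succ0$. For a matrix $C$ with $C+C^t\succeq0$ and for $\alpha\ge0$, put $A_\alpha:=\exp(-\alpha CR^{-1})$. Then

$$\frac{d}{d\alpha}A_\alpha RA_\alpha^t=-A_\alpha(C+C^t)A_\alpha^t\preceq0,$$

so (13) applies to $A_\alpha$. Differentiating it at $\alpha=0$, we obtain

$$\operatorname{tr}(C^tZ)\ge0,\qquad Z:=-\Lambda E(e\tilde x^t)R^{-1}.$$

Taking $C$ skew-symmetric shows that $Z$ is symmetric, and taking $C\succeq0$ shows that $Z\succeq0$. Since $\operatorname{ran}Z\subset\operatorname{ran}U$, we have $Z=UZ_0U^t$ with $Z_0\succeq0$. Thus $U^tE(e\tilde x^t)=-DU^tR$, where $D:=\Lambda_0^{-1}Z_0$ has *nonnegative real eigenvalues*. By (9), $U^tE(ee^t)=U^t$. Hence

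$$M:=-U^tE(ex^t)=U^t+DU^tR.\tag{14}$$

If $R=0$, then (13) holds for all $A$. It follows that $\Lambda E(e\tilde x^t)=0$, and (14) holds with $D=0$.

The second moment matrix of $(U^te,x)$ is $\begin{bmatrix}I_r&-M\\-M^t&\Sigma\end{bmatrix}\succeq0$. Its Schur complement gives

$$M^tM\preceq\Sigma.\tag{15}$$

*Step 3: comparison of determinants.* If $R=0$, then $M=U^t$. In this case (15) is (c), and (11) follows.

Let $R\succ0$ have smallest eigenvalue $\rho$, and put $H:=U^tRU$. By (14), $MU=I+DH$, and so

$$I+\rho D=MU(\rho H^{-1})+(I-\rho H^{-1}).$$

The eigenvalues of $\rho H^{-1}$ lie in $[1/\chi,1]$. By (15), the $i$-th singular value of $MU$ is at most $s_i$. Hence the $i$-th singular value of $I+\rho D$ is at most $s_i+1-1/\chi$. On the other hand, $\det(I+\rho D)\ge1$. This proves (11).

For any $R$, (11) and the inequalities between geometric, arithmetic and quadratic means give $r^{-1}\sum_{i\le r}s_i^2\ge\chi^{-2}$. This completes (a).

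If $R=\eta^2I$, then $M=G_0U^t$ with $G_0:=I+\eta^2D$ and $\det G_0\ge1$. By (15), $\operatorname{ran}U\subset\operatorname{ran}\Sigma$ and $G_0U^t\Sigma^\dagger UG_0^t\preceq I$. Taking determinants gives the first inequality in (12). The second is (11) with $\chi=1$.

*Step 4: proof of (d).* We use a standard saddle point argument (cf. [18]). Let $\varphi$ be the density of $N(0,R)$. Under $\pi$, the data have the positive density $y\mapsto E_\pi\varphi(y-\tilde x)$, and the posterior mean is

$$g_\pi(y)=\frac{E_\pi\big(\theta(\beta)\varphi(y-\tilde x)\big)}{E_\pi\varphi(y-\tilde x)}.$$

Given $\pi\in\Pi_0$ and $0<\alpha<1$, put $\pi_\alpha:=(1-\alpha)\pi^*+\alpha\pi$. Then

$$J^*\ge B(\pi_\alpha)\ge(1-\alpha)J^*+\alpha E_\pi\ell(g_{\pi_\alpha}(y),\beta).$$

So the last expectation is at most $J^*$. As $\alpha\to0$, we have $g_{\pi_\alpha}\to g_{\pi^*}$ pointwise, and Fatou's lemma gives $J(g_{\pi^*})=J^*$.

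Every solution of Problem 1 is Bayes for $\pi^*$, and hence equals $g_{\pi^*}$ almost everywhere. Finally, Step 1 gives $B_{U^t}(\pi^*)=B(\pi^*)$. Therefore $E(\theta(\beta)\mid y)=E(\theta(\beta)\mid U^ty)$ under $\pi^*$. □

**Remark 2**

(a) The bounds do not grow with the dimensions $m$, $n$ or $p$, and (12) does not involve the noise level. Let $R=\eta^2Q$. If the $s_i$ decay geometrically, (12) gives $r\le2\,\#\{i:s_i\ge\delta\}$. If $s_i=s_1i^{-\nu}$ with $\nu>0$, it gives $r\le2.72\,(s_1/\delta)^{1/\nu}$.

(b) The search over subspaces in Problem 2 is nonconvex. Nevertheless, the subspace in Theorem 1 is the range of any $\Lambda\succeq0$ satisfying (8), that is, of any minimizer of the convex function
$$\Lambda\mapsto\operatorname{tr}\Lambda+\sup_{\pi\in\Pi}\{B(\pi)-E_\pi\Lambda[e]\}.$$
This subspace depends on the prior and on the loss. We make no claim about the cost of computing it.

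(c) A known prior is not essential. Suppose that $\beta$ is only known to lie in a compact set, that $f$ and $\ell$ are continuous, and that the supremum in (5) also ranges over all laws of $\beta$ on that set. Continuity in Lemma 1 is then immediate, and the rest of the proof is unchanged. Theorem 1 holds with the mean of $f(\beta)$ and with $\Sigma$ computed under $\pi^*$. □

### B. Sharpness

It may seem that the directions with $s_i<\delta$ can always be discarded, since the error can erase them. The following construction shows that this is false when noise is present.

**Lemma 4** *(A family of saddle points)* Let $G\in\mathbb R^{m\times m}$ satisfy $G^tG\preceq\Sigma$. Let $\beta=(x,\zeta)\in\mathbb R^{2m}$ be centered Gaussian with $E(xx^t)=\Sigma$, $E(\zeta\zeta^t)=I$ and $E(\zeta x^t)=-G$, and let $f(\beta)=x$. Suppose that $\phi_i\in\mathbb R^m$ and $d_i\in(0,1]$ satisfy

$$G^t\phi_i=(I+d_iR)\phi_i,\qquad i=1,\dots,r,\tag{16}$$

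and that $\Sigma-G-G^t+I+R\succ0$. (The last condition is automatic if $R\succ0$.) Use squared error for the targets

$$\theta_i(\beta):=\phi_i^t\big(x-(d_i^{-1}-1)\zeta\big).$$

Then $g(y):=(\phi_i^ty)_{i\le r}$ is minimax, and $J^*(T)=J^*$ if and only if the row space of $T$ contains every $\phi_i$.

*Proof.* The $i$-th error of $g$ is $\phi_i^t\big(e+(d_i^{-1}-1)\zeta+\varepsilon\big)$, and $\varepsilon$ is uncorrelated with $(e,\zeta)$. By Minkowski's inequality, its mean square is at most $d_i^{-2}\|\phi_i\|^2+\phi_i^tR\phi_i$. Equality holds for all $i$ when $e=\zeta$ and $\varepsilon\sim N(0,R)$ is independent of $\beta$.

Under this Gaussian law, the covariance of the $i$-th error with $y$ is $\phi_i^t\big(d_i^{-1}(I-G)+R\big)$, which vanishes by (16). So $g$ is the posterior mean, and it is therefore minimax.

Under the same law, $y$ has the nonsingular covariance $\Sigma-G-G^t+I+R$. If some $\phi_i$ lies outside the row space of $T$, then $\phi_i^ty$ is not almost surely a function of $Ty$. In that case $B_T>J^*$ at this law. If all $\phi_i$ lie in the row space, then $g$ is based on $Ty$. □

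**Theorem 2** *(Converse)* Let $Q=I$, and let $U\in\mathbb R^{m\times r}$ have orthonormal columns. Consider the following cases.

(a) $R=\eta^2I$ with any $\eta>0$, $\Sigma\succ0$, and $\det(\delta^2U^t\Sigma^{-1}U)<1$.

(b) $R=0$ and $\delta^2UU^t\prec\Sigma$.

(c) $U=I_m$, with a suitable $\Sigma$ of rank one and $s_1=3\delta$, and a suitable $R$ with $\chi=4^{m-1}$.

In each case there is a linear model with a Gaussian prior, signal covariance $\Sigma$, and squared error for a linear target, such that $J^*(T)=J^*$ if and only if the row space of $T$ contains $\operatorname{ran}U$.

*Proof.* In each case we apply Lemma 4 with $\phi_1,\dots,\phi_r$ spanning $\operatorname{ran}U$.

(a) Put $N:=(U^t\Sigma^{-1}U)^{-1/2}$ and $\gamma:=(\det N)^{1/r}>1$. There are orthogonal $O_1,O_2$ and an upper triangular $\Gamma$ with constant diagonal $\gamma$ such that $N=O_1\Gamma O_2^t$. This is the geometric mean decomposition [19]. To obtain it, choose a unit vector $v$ with $\|Nv\|=\gamma$, take orthonormal bases beginning with $v$ and with $Nv/\gamma$, and repeat on the remaining block.

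Choose $c\in(0,1)$ with $1<c\gamma<1+\eta^2$. The matrix $G_0:=cO_2\Gamma O_2^t$ satisfies $G_0^tG_0\prec N^2$. After a small perturbation of the diagonal of $\Gamma$, this inequality persists, and $G_0$ has distinct eigenvalues $1+d_i\eta^2$ with $d_i\in(0,1)$.

Set $G:=UG_0U^t$. Then $G^tG\preceq UN^2U^t\preceq\Sigma$, because $\Sigma^{-1/2}UN^2U^t\Sigma^{-1/2}$ is an orthogonal projection. The images under $U$ of a basis of eigenvectors of $G_0^t$ satisfy (16).

(b) Take $G:=UU^t$ and $d_i:=1$, and let the $\phi_i$ be the columns of $U$. Here $\Sigma-2UU^t+I=(\Sigma-UU^t)+(I-UU^t)\succ0$.

(c) Let $R:=\operatorname{diag}(\rho_1,\dots,\rho_m)$ with $\rho_j:=4^j$, and take distinct $d_1,\dots,d_m\in(0,1]$. Partial fractions give

$$\frac{\prod_i(\lambda-d_i)}{\prod_j(\lambda+1/\rho_j)}=1-\sum_j\frac{c_j}{1+\lambda\rho_j},\qquad c_j:=\frac{\prod_i(1+d_i\rho_j)}{\prod_{l\ne j}(1-\rho_j/\rho_l)}.$$

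In the denominator of $c_j$, the factors with $l>j$ have product at least $2/3$, and each factor with $l<j$ has modulus at least $3$. So the limit of $\sum_j|c_j|$ as the $d_i$ tend to zero is at most $9/4$. Fix the $d_i$ so that $\sum_j|c_j|\le3$.

Put $w_j:=|c_j|^{1/2}$, $b_j:=c_j/w_j$, and

$$G:=bw^t,\qquad\Sigma:=9ww^t/\|w\|^2,\qquad\phi_i:=(I+d_iR)^{-1}w.$$

Since $\|b\|^2=\|w\|^2\le3$, we have $G^tG\preceq\Sigma$. Setting $\lambda=d_i$ above gives $b^t\phi_i=1$, which is (16). The $\phi_i$ are linearly independent by Cauchy's determinant formula. □

Thus, for $\Sigma\succ0$ and apart from boundary cases, Theorem 1(b) and (c) describe exactly which subspaces can be indispensable. Taking $U$ to consist of leading eigenvectors of $\Sigma$, we see that every $r$ with $s_1\cdots s_r>\delta^r$ is needed for some problem, at every $\eta>0$. Case (c) of Theorem 2 shows that some dependence on $\chi$ is unavoidable in (11).

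### C. Pseudo-unbiasedness of minimax estimators

We now let $f(\beta)=\mathcal L\beta$, $\mathcal A=\mathbb R^n$ and $\ell(a,\beta)=\|a-\beta\|^2$, with $E\beta=0$ and $E\|\beta\|^2<\infty$.

**Theorem 3** *(Structure for an arbitrary prior)* Let $R=0$. Then there are

- an orthogonal projection $P$ with $\operatorname{ran}P\subset\operatorname{ran}\mathcal L^t$,
- a Lipschitz map $h:\operatorname{ran}P\to\ker P$,
- a symmetric matrix $W$ with $0\preceq W\prec I$ and $WP=0$,

such that $\operatorname{rank}P+\operatorname{rank}W\le\#\{i:s_i\ge\delta\}$ and

$$g(y):=P\Phi_{gm}y+h(P\Phi_{gm}y)+W\Phi_{gm}y\tag{17}$$

solves Problem 1. In particular, $Pg=P\Phi_{gm}$ is a linear pseudo-unbiased estimator. Moreover, $P\ne0$ unless the zero estimator is minimax.

*Proof.* After normalization, $\Phi_{gm}=\mathcal L^\dagger$. Put $K:=\mathcal L^t\Lambda\mathcal L$ and $S:=K-I$, and let $P$ be the spectral projection of $K$ for $[1,\infty)$. By Theorem 1(c), $\operatorname{ran}\Lambda\subset\operatorname{ran}\mathcal L$ and $\operatorname{rank}K\le\#\{i:s_i\ge1\}$.

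Let $\bar\beta:=E(\beta\mid V)$ for any random vector $V$ jointly distributed with $\beta$. The error $e:=\mathcal L(\bar\beta-\beta)$ makes $y=\mathcal L\bar\beta$ a function of $V$. The Bayes risk is then at least $E\|\beta-\bar\beta\|^2$, and (8) gives

$$E\,S[\beta-\bar\beta]\ge\operatorname{tr}\Lambda-J^*.\tag{18}$$

Apply Fact 2 on $\operatorname{ran}S$ to the component $b$ of $\beta$ in that space. Every $\bar b$ allowed there can be realized jointly with $\beta$, and it is then the corresponding component of $E(\beta\mid\bar b)$. So (18) bounds the minimum in Fact 2 from below. Extend $h_0$ to $\operatorname{ran}P=\mathcal E_+\oplus\ker S$ by ignoring the second summand. We obtain

$$E\psi(\beta)\ge\operatorname{tr}\Lambda-J^*,\qquad\psi(\beta):=\inf_{v\in\operatorname{ran}P}S[\beta-v-h_0(v)].$$

Given $y$, define

$$z:=\mathcal L^\dagger y,\quad w:=Pz+h_0(Pz),\quad d:=z-w,\quad g(y):=w+Kd.$$

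This is (17) with $h:=(I-K)h_0$ and $W:=K(I-P)$. Expanding the squares gives the identity

$$\|g(y)-\beta\|^2=K[z-\beta]-S[w-\beta]-d^t(K-K^2)d.$$

We have $d\in\ker P$, where $0\preceq K\prec I$, so $d^t(K-K^2)d\ge0$. Also $K[z-\beta]=\Lambda[\mathcal L\mathcal L^\dagger e]=\Lambda[e]$. Hence

$$\|g(y)-\beta\|^2\le\Lambda[e]-\psi(\beta).$$

Taking expectations under any $\pi\in\Pi_0$ gives $J(g)\le J^*$.

Finally, suppose that $P=0$, so that $S\prec0$. Let $\bar\beta:=E(\beta\mid y)$ under $\pi^*$. Then $E\|\beta-\bar\beta\|^2=J^*$. Conditional means minimize quadratic losses, so $EK[\beta-\bar\beta]\le E\Lambda[\mathcal L\beta-y]=\operatorname{tr}\Lambda$. Combining these with (18) for constant $V$, we get

$$E\,S[\beta-\bar\beta]\le\operatorname{tr}\Lambda-J^*\le E\,S[\beta]=E\,S[\beta-\bar\beta]+E\,S[\bar\beta].$$

Thus $\bar\beta=0$ and $J^*=E\|\beta\|^2$. □

The last theorem identifies the MV-PURE as an exact solution. Its Gaussian case is a mode-by-mode calculation of the kind familiar from robust Wiener filtering [7, 8].

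**Theorem 4** *(Minimaxity of the MV-PURE)* Let $E(\beta\beta^t)=\tau^2I$ with $\tau>0$, let $R=\eta^2Q$, and put $r:=\#\{i:s_i>\delta\}$. Assume one of the following.

(i) $\beta$ is Gaussian.

(ii) $\eta=0$, and the variables $v_i^t\beta$ either are independent or have a joint law invariant under sign changes of each coordinate. This includes all spherically symmetric priors.

Then Problem 1 is solved by

$$\Phi:=\sum_{i=1}^r\frac{a_i}{\sigma_i}v_iu_i^tQ^{-1/2},\qquad a_i:=\min\Big\{1,\frac{s_i(s_i-\delta)}{(s_i-\delta)^2+\eta^2}\Big\}.\tag{19}$$

In case (i) with $\eta>0$, the solution is unique up to Lebesgue null sets. We have $\Phi=\Phi_r^*$ if and only if no $s_i$ lies in the interval $(\delta,\delta+\eta^2/\delta)$.

*Proof.* Put $b_i:=v_i^t\beta/\tau$. For $i\le k$, applying $u_i^tQ^{-1/2}$ to (3) gives $y_i=s_ib_i+e_i+\varepsilon_i$, with $Ee_i^2\le\delta^2$ and $E\varepsilon_i^2\le\eta^2$. By Minkowski's inequality,

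$$J(\Phi)\le\tau^2(n-r)+\tau^2\sum_{i=1}^r\Big[\Big(1-a_i+\frac{a_i\delta}{s_i}\Big)^2+\frac{a_i^2\eta^2}{s_i^2}\Big].\tag{20}$$

For the lower bounds we specify $e_1,\dots,e_k$ and set the remaining components of $Q^{-1/2}e$ to zero.

In case (i), take Gaussian noise with covariance $R$, independent standard normal $\xi_i$, and

$$e_i:=-c_ib_i+\sqrt{\delta^2-c_i^2}\,\xi_i,\qquad c_i:=\min\Big\{s_i,\ \delta,\ \frac{\delta^2+\eta^2}{s_i}\Big\}.$$

Then $E(b_i\mid y)=0$ for $i>r$. For $i\le r$,

$$E(b_i\mid y)=\frac{s_i-c_i}{s_i^2-2s_ic_i+\delta^2+\eta^2}\,y_i=\frac{a_i}{s_i}y_i.$$

So $\Phi$ is the posterior mean. Its risk under this law equals the right side of (20), because for each $i\le r$ either $a_i=1$ or $e_i=-\delta b_i$. Hence $\Phi$ is minimax. If $\eta>0$, then $y$ has a positive density, and uniqueness follows from that of the Bayes estimator.

In case (ii), take independent Bernoulli variables $\omega_i$, independent of $\beta$. Give them means $p_i:=\min\{1,\delta^2/s_i^2\}$ for $i\le k$ and $p_i:=1$ for $k<i\le n$. The errors $e_i:=-s_i\omega_ib_i$ are uncorrelated and satisfy (4). Even if the $\omega_i$ are revealed, the data show only the $b_i$ with $\omega_i=0$, and the other $b_i$ have conditional mean zero. Every estimator therefore has risk at least $\tau^2\sum_ip_i$, which is the right side of (20).

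The last assertion holds because $a_i=1$ exactly when $\delta(s_i-\delta)\ge\eta^2$. □

**Remark 3**

(a) In Theorem 4, linearity and the rank are consequences of minimaxity, and so is pseudo-unbiasedness under the gap condition. For $Q=I$ and $\eta=0$, the solution is Marquardt's estimator truncated at $\sigma_i>\delta/\tau$. Minimaxity refers to the whole class (4), not only to the errors $\Delta\beta$ of Remark 1.

(b) The assumption $\delta>0$ is essential. For fixed $\eta>0$, the estimator (19) tends as $\delta\to0$ to the Wiener filter, whose rank is that of $\mathcal L$. □

## 4. CONCLUSION

When the data contain a model error of bounded second moment matrix and unknown dependence on the parameter, a low-rank linear compression preserves the minimax risk exactly. This holds for general priors, forward maps and losses. For noise of the same covariance shape, the rank obeys a sharp geometric-mean law. In linear models with squared error and no further noise, pseudo-unbiasedness appears in a minimax estimator without being imposed. Under the conditions of Theorem 4, including the gap condition, the MV-PURE is optimal among all estimators. We have not determined the sharp form of (11) for $\chi>1$, nor the amount of risk lost at smaller ranks.
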